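# A WAVENUMBER- AND REGULARIZATION-ROBUST KKT PRECONDITIONER FOR HELMHOLTZ CONTROL WITH AN ENCLOSED OBSERVATION REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block preconditioning for optimal control of the Helmholtz equation in dimension $d=2,3$, with wavenumber $\kappa$ and regularization parameter $\beta$, when controls and observations occupy separated smooth regions. We assume that the control region encloses the observation region, as in direct-field acoustic testing, and that the medium inside the enclosure is homogeneous. We also assume a nontrapping stability bound and a stable discretization that approximates the control-to-observation map to $O(\sqrt\beta)$. We prove that changing one matrix in the preconditioner of Kouri, Ridzal and Tuminaro then makes MINRES converge at a rate independent of the mesh, $\kappa$ and $\beta$. The new matrix comes from a control problem in homogeneous free space. For any two separated smooth regions, we solve that problem to accuracy $\varepsilon$ in $O(\kappa^d)$ operations, up to powers of $\log(\kappa/\beta\varepsilon)$, given Fourier coefficients of the regions and the data. In three dimensions the setup uses fast matrix multiplication; with Gaussian elimination its exponent is $10/3$. The proof shows that the regions can be blurred over a width of about $\kappa^{-2/3}$, and that the inverse Hessian of the blurred problem couples only nearby rays.

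## 1. Introduction and Motivation

In direct-field acoustic testing, loudspeakers surrounding a test region are driven so as to produce a prescribed pressure field inside it. Discretizing this control problem gives a Karush–Kuhn–Tucker (KKT) system with matrix

$$\boldsymbol{\mathcal A}_0=\begin{pmatrix}\mathbf C&0&\mathbf K^*\\0&\beta\mathbf R&\mathbf L^*\\ \mathbf K&\mathbf L&0\end{pmatrix}.\tag{1.1}$$

Here $\mathbf K$ is the Helmholtz matrix, $\mathbf L$ inserts the control, and $\mathbf C$ and $\mathbf R$ are the mass matrices of the observation and control regions. Let $\mathbf M$ be the mass matrix of the whole domain. Building on [24, 26], Kouri, Ridzal and Tuminaro [19] analyze the preconditioner

$$\boldsymbol{\mathcal P}_\alpha^{-1}=\operatorname{diag}\big((\mathbf C+\alpha\mathbf M)^{-1},\ (\beta\mathbf R)^{-1},\ \mathbf K^{-*}(\mathbf C+\alpha\mathbf M)\mathbf K^{-1}\big).\tag{1.2}$$

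For nontrapping problems, their bound on the preconditioned Schur complement is $1+O(\beta^{-1}\kappa^{-2})$. Their iteration counts rise from fewer than ten at $\beta=1$ to as many as about two hundred at $\beta=10^{-6}$. They obtain robustness in $\beta$ from the imaginary shift of [6], but only when both regions fill the domain, and they leave open how to extend it.

For separated regions the difficulty is that the control-to-observation map has on the order of $\kappa^{d-1}$ propagating modes (see [17]), followed by exponentially small singular values. A robust preconditioner must reproduce all of these down to the level $\sqrt\beta$. We show that this is possible at nearly linear cost. There are two main results.

- *A free-space solver* (Theorem 4.1). For any two separated smooth regions in a homogeneous medium, the optimal control can be computed from Fourier data in $\kappa^d$ operations, up to logarithms in $\kappa$, $\beta$ and the accuracy. For $d=3$ the setup uses fast matrix multiplication. Note that $\kappa^d$ is the size of a grid that just resolves the wavelength.
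- *A robust preconditioner* (Theorem 4.2). We replace $\mathbf C$ in the last block of (1.2) by a filtered observation matrix defined through this solver. Suppose the control region encloses a homogeneous zone containing the observations, the problem is nontrapping, and the discretization is stable and accurate to $O(\sqrt\beta)$. Then the condition number is bounded independently of the mesh, $\kappa$ and $\beta$. Each iteration still uses two Helmholtz solves, and the filter needs no information about walls, obstacles or the medium outside the enclosure.

We place these results among existing methods. Robustness in $\beta$ is known for distributed control and observation [6, 25] and for distributed control with limited observation [21]. Local control with boundary observation is treated in [13], and iteration bounds for ill-posed optimality systems are given in [23]. These analyses do not track a wavenumber. The recent bounds of [18] allow arbitrary regions for an elliptic equation, but depend on $\beta$. A low-rank Hessian correction [15] would need on the order of $\kappa^{d-1}$ Helmholtz solves here. Phase-space methods have been used to compress wave propagators [4], to precondition the Helmholtz operator [28] and seismic Hessians [11], and to invert Fourier integral operators [14, 20]. We know of no earlier method for separated regions with a proof of both robustness in $(\kappa,\beta)$ and nearly linear cost.

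Several tools are borrowed. The boundary layer estimate combines a Rellich argument, of the kind used for Neumann data in [7], with a Carleman estimate; see [3] for wavenumber-uniform Carleman estimates under a convexity condition. Localization is proved by the Combes–Thomas method [8]. The algorithm uses frequency wrapping [5], probing [10] and sparse approximate inverses [16]. The new ingredients are that blurring the regions on the scale $\kappa^{-2/3}$ changes the regularized problem only by logarithmic factors, and that the blurred problem has a sparse inverse in the space of rays.

Section 2 fixes notation and Section 3 states the problem and assumptions. Section 4 presents the two theorems and proves robustness. Section 5 constructs the free-space solver.

## 2. Notation

We take $d\in\{2,3\}$, $\kappa\ge1$, $\beta,\varepsilon\in(0,1]$, and a fixed damping factor $\gamma\ge0$. The norm of $L^2(E)$ is $\|\cdot\|_E$, and $B_r$ is the ball of radius $r$ about the origin. Functions are extended by zero when needed and are identified with multiplication operators. Constants $c,C$ depend only on the regions, on $\gamma$, and on the constant $c_*$ of Section 3. For positive operators, $A\asymp B$ means $cA\le B\le CA$.

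Set
$$\tau=\tau_0+\log\frac{\kappa}{\beta\varepsilon},$$
where $\tau_0$ is a sufficiently large constant. We write $\widetilde O(x)$ for $O(x\tau^C)$. A quantity is *negligible* if it is $O(e^{-p\tau})$ for every $p$, and $A\approx B$ means that $\|A-B\|$ is negligible. Multiplication by fixed powers of $\kappa$, $1/\beta$, $1/\varepsilon$ and $\tau$ preserves negligibility. Costs are counted in exact arithmetic, with unit cost for evaluating elementary functions, Hankel functions and fixed cutoffs.

We use two elementary facts:
$$(\beta+XY)^{-1}=\beta^{-1}\big(I-X(\beta+YX)^{-1}Y\big),\tag{2.1}$$
$$\|X-X'\|\le\theta\quad\Longrightarrow\quad I+XX^*\le(1+\theta)^2(I+X'X'^*).\tag{2.2}$$
We also use Caccioppoli's inequality. If $|\Delta u|\le C\kappa^2|u|$ in $E$, and $E'\subset E$ has distance at least $r$ from $\partial E$, then
$$\|\nabla u\|_{E'}\le C(\kappa+r^{-1})\|u\|_E.\tag{2.3}$$

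A function is called *Gevrey* if its derivatives of order $m$ are bounded by $C^{m+1}(m!)^2$. This class contains cutoffs and is closed under products and compositions. A Gevrey function with bounded support has Fourier transform $O(e^{-c|\xi|^{1/2}})$.

## 3. The Helmholtz Control Problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with open subsets $\Omega_w$ and $\Omega_z$. Given $w\in L^2(\Omega_w)$, we minimize
$$\tfrac12\|u-w\|_{\Omega_w}^2+\tfrac\beta2\|z\|_{\Omega_z}^2\qquad\text{subject to}\qquad-\Delta u-Vu=z\ \text{ in }\Omega\tag{3.1}$$
over $z\in L^2(\Omega_z)$. The coefficient $V\in L^\infty(\Omega)$ is complex. Homogeneous Dirichlet, Neumann or impedance conditions are imposed on parts of $\partial\Omega$, and the equation is understood weakly.

**Assumption 3.1 (Enclosure).** *There is an open set $\Omega_0$ with $\overline{\Omega_w}\subset\Omega_0$ and $\overline{\Omega_0}\subset\Omega$ on which $V=\kappa^2+i\gamma\kappa$. The sets $\Omega_w$ and $\Omega_c:=\Omega_z\cap\Omega_0$ have smooth boundaries and disjoint closures, and $\Omega_0\setminus\Omega_c$ is compact.*

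The last condition says that the controls fill a layer along $\partial\Omega_0$. No convexity or connectedness is required. We choose the unit of length so that $\overline{\Omega_0}\subset B_{1/4}$.

**Assumption 3.2 (Nontrapping Stability).** *The state equation is uniquely solvable for every source in $L^2(\Omega)$, and its solution operator $\mathcal S:L^2(\Omega)\to L^2(\Omega)$ satisfies $\|\mathcal S\|\le c_*/\kappa$.*

**Remark 3.3 (Acoustic Testing).** Both assumptions hold in all three general-case configurations of [19, Section 5], where a disc lies inside an annulus in a square. One takes for $\Omega_0$ the disc bounded by the outer circle. With damping, stability follows from the imaginary part of the weak form. Without damping, it is the bound for convex planar impedance problems in [22].

The control-to-observation map is $Tz=(\mathcal Sz)|_{\Omega_w}$. Let $\Phi$ be the outgoing fundamental solution of $-\Delta-\kappa^2-i\gamma\kappa$. The free-space counterpart of $T$ is
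$$T_0:L^2(\Omega_c)\to L^2(\Omega_w),\qquad T_0z=(\Phi*z)|_{\Omega_w}.$$
For $f$ supported in $B_1$ we have
$$\|\Phi*f\|_{B_1}\le C\kappa^{-1}\|f\|_{B_1}.\tag{3.2}$$
This is Agmon's estimate [1] when $\gamma=0$, and it follows from Plancherel's theorem when $\gamma>0$.

### 3.1. Discretization

Choose Galerkin spaces for the state and the control. Let $\mathcal E$ and $\mathcal E_z$ map coefficient vectors to the corresponding functions in $L^2(\Omega)$ and $L^2(\Omega_z)$, and put $\mathcal E_w\mathbf u=(\mathcal E\mathbf u)|_{\Omega_w}$. The matrices of Section 1 are
$$\mathbf M=\mathcal E^*\mathcal E,\qquad\mathbf C=\mathcal E_w^*\mathcal E_w,\qquad\mathbf R=\mathcal E_z^*\mathcal E_z,\qquad\mathbf L=-\mathcal E^*\mathcal E_z.$$
With $\mathbf U=-\mathbf K^{-1}\mathbf L$, the discrete control-to-observation map is $T_h=\mathcal E_w\mathbf U\mathbf R^{-1}\mathcal E_z^*$.

**Assumption 3.4 (Resolution).** *The matrix $\mathbf K$ is invertible, and*
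$$\|\mathbf U\mathbf z\|_{\mathbf M}\le c_*\kappa^{-1}\|\mathbf z\|_{\mathbf R}\ \text{ for all }\mathbf z,\qquad\|T_h-T\|\le c_*\sqrt\beta.$$

For given $\kappa$ and $\beta$, Assumption 3.2 implies this on all sufficiently fine meshes, after doubling $c_*$. Indeed, the Galerkin solution operators converge in the $L^2$ operator norm [27], and $T$ is compact.

## 4. The KKT Preconditioner

The preconditioner is built from the *filter*
$$\mathcal F_0=\beta(\beta+T_0T_0^*)^{-1}\quad\text{on }L^2(\Omega_w).$$
The minimizer of $\|T_0z-w\|^2+\beta\|z\|^2$ is $z_0=\beta^{-1}T_0^*\mathcal F_0w$, and $\mathcal F_0w$ is its residual.

We represent the filter by plane waves from a thin shell of lattice points. Put
$$W=\tau^3,\qquad\Lambda=\{k\in\mathbb Z^d:\ \big||k|-\kappa\big|\le2W\}.$$
Define the isometry $F:\ell^2(\Lambda)\to L^2(\mathbb R^d)$ by
$$(Fv)(x)=(2\pi)^{-d/2}\sum_{k\in\Lambda}v_ke^{ik\cdot x}\quad\text{for }x\in Q=(-\pi,\pi)^d,$$
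and $Fv=0$ outside $Q$. Let $1_w,1_c$ be the indicator functions of $\Omega_w,\Omega_c$, and set $Y=1_wF$. Thus $Y^*w$ lists the Fourier coefficients of $w$ on $\Lambda$.

**Theorem 4.1 (Free-Space Solver).** *Let $\Omega_w,\Omega_c$ be any open sets with smooth boundaries and disjoint closures contained in $B_{1/4}$. Suppose that the Fourier coefficients of $1_w$ and $1_c$ are given for $|k|\le2\kappa+4W$. After a deterministic setup of $\widetilde O(\kappa^d)$ operations, one can apply in $\widetilde O(\kappa^d)$ operations a Hermitian matrix $Z$ such that $\mathcal F=I-YZY^*$ satisfies*
$$(1-\varepsilon/2)\,\mathcal F_0\le\mathcal F\le(1+\varepsilon/2)\,\mathcal F_0.\tag{4.1}$$
*At the same cost one can compute from $Y^*w$ a vector $v$ with $\|Fv-z_0\|_{\Omega_c}\le\varepsilon\|w\|_{\Omega_w}$.*

*For $d=3$ the setup uses a matrix multiplication algorithm of exponent at most $5/2$, such as [9]. With Gaussian elimination it costs $\widetilde O(\kappa^{10/3})$, and the other bounds are unchanged.*

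The proof is given in Section 5. Taking $\varepsilon=1$, we define the filtered observation matrix
$$\mathbf C_\beta=\mathcal E_w^*\mathcal F\mathcal E_w=\mathbf C-(Y^*\mathcal E_w)^*Z\,(Y^*\mathcal E_w)$$
and the preconditioner
$$\boldsymbol{\mathcal P}^{-1}=\operatorname{diag}\big((\mathbf C+\alpha\mathbf M)^{-1},\ (\beta\mathbf R)^{-1},\ \mathbf K^{-*}(\mathbf C_\beta+\alpha\mathbf M)\mathbf K^{-1}\big).\tag{4.2}$$

**Theorem 4.2 (Robustness).** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $0<\alpha\le c_*\beta\kappa^2$. Then $\boldsymbol{\mathcal P}$ is positive definite, and the eigenvalues of $\boldsymbol{\mathcal P}^{-1}\boldsymbol{\mathcal A}_0$ lie in $[-C,-c]\cup[c,C]$. The constants are independent of $\kappa$, $\beta$, $\alpha$ and the discretization. Hence MINRES reduces the $\boldsymbol{\mathcal P}^{-1}$-norm of the residual by a factor $\mathrm{tol}\in(0,1)$ in $O(\log(2/\mathrm{tol}))$ iterations.*

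We first show that the surroundings of the enclosure change $TT^*$ only by bounded factors. The comparison has no additive error, so it also covers the exponentially small singular values.

**Proposition 4.3.** *Under Assumptions 3.1 and 3.2, $TT^*\asymp T_0T_0^*$.*

*Proof.* For $f\in L^2(\Omega_w)$, put $p=\mathcal Sf$ and $p_0=\Phi*f$. Both solution operators are complex symmetric, so $\|T^*\bar f\|=\|p\|_{\Omega_z}$ and $\|T_0^*\bar f\|=\|p_0\|_{\Omega_c}$.

Choose $\eta\in C_c^\infty(\Omega_0)$ equal to one near $\Omega_0\setminus\Omega_c$. Then $\nabla\eta$ has compact support in $\Omega_c$, where $p$ and $p_0$ solve the homogeneous equation. By (2.3),
$$\|[\Delta,\eta]p\|\le C\kappa\|p\|_{\Omega_c},\qquad\|[\Delta,\eta]p_0\|\le C\kappa\|p_0\|_{\Omega_c}.$$
The functions $\eta p_0$ and $\eta p$ have compact support in $\Omega_0$, so either solution operator recovers them from their sources. This gives
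$$p=\eta p_0+\mathcal S[\Delta,\eta]p_0,\qquad p_0=\eta p+\Phi*[\Delta,\eta]p.$$
Assumption 3.2 now yields $\|p\|_{\Omega_z}\le C\|p_0\|_{\Omega_c}$, and (3.2) yields $\|p_0\|_{\Omega_c}\le C\|p\|_{\Omega_z}$. □

*Proof of Theorem 4.2.* Let $\mathcal J\mathbf u=(\mathcal E_w\mathbf u,\sqrt\alpha\,\mathcal E\mathbf u)$, so that $\mathcal J^*\mathcal J=\mathbf C+\alpha\mathbf M$. The perturbed Schur complement is
$$\mathbf S_\alpha=\mathbf K\big[(\mathcal J^*\mathcal J)^{-1}+\beta^{-1}\mathbf U\mathbf R^{-1}\mathbf U^*\big]\mathbf K^*.$$
Put $\mathcal G=\beta^{-1/2}\mathcal J\mathbf U\mathbf R^{-1}\mathcal E_z^*$. Since $\mathcal G\mathcal G^*=\beta^{-1}\mathcal J\mathbf U\mathbf R^{-1}\mathbf U^*\mathcal J^*$, we have
$$\mathbf S_\alpha^{-1}=\mathbf K^{-*}\mathcal J^*(I+\mathcal G\mathcal G^*)^{-1}\mathcal J\mathbf K^{-1}.$$
By Assumption 3.4 and the bound on $\alpha$, the operator $\mathcal G$ is within a constant of $z\mapsto(\beta^{-1/2}Tz,0)$. Using (2.2) in both directions, then Proposition 4.3 and (4.1), we obtain
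$$I+\mathcal G\mathcal G^*\asymp\operatorname{diag}(I+\beta^{-1}TT^*,\,I)\asymp\operatorname{diag}(\mathcal F^{-1},\,I).$$
Therefore
$$\mathbf S_\alpha^{-1}\asymp\mathbf K^{-*}(\mathbf C_\beta+\alpha\mathbf M)\mathbf K^{-1}.\tag{4.3}$$

Measure $(\mathbf u,\mathbf z)$ in the norm of $\mathbf N=\operatorname{diag}(\mathbf C+\alpha\mathbf M,\beta\mathbf R)$, and the multiplier in the norm of $\mathbf S_\alpha$. The constraint matrix $\mathbf B=(\mathbf K\ \ \mathbf L)$ satisfies $\mathbf B\mathbf N^{-1}\mathbf B^*=\mathbf S_\alpha$, so its continuity and inf-sup constants equal one. The block $\operatorname{diag}(\mathbf C,\beta\mathbf R)$ is bounded by $\mathbf N$. On $\ker\mathbf B$ we have $\mathbf u=\mathbf U\mathbf z$, and hence $\alpha\|\mathbf u\|_{\mathbf M}^2\le c_*^3\beta\|\mathbf z\|_{\mathbf R}^2$. The block is thus coercive on $\ker\mathbf B$ with constant $(1+c_*^3)^{-1}$.

Brezzi's theorem [2] bounds a saddle-point operator and its inverse in terms of these four constants. By (4.3), $\operatorname{diag}(\mathbf N,\mathbf S_\alpha)\asymp\boldsymbol{\mathcal P}$, which proves the eigenvalue bounds. The iteration count follows from the Chebyshev estimate on two intervals. □

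**Remark 4.4 (Cost per Iteration).** Compared with (1.2), applying (4.2) requires $\widetilde O(\kappa^d)$ operations for $Z$ and one application each of $Y^*\mathcal E_w$ and its adjoint. These last two maps pass between finite element and Fourier coefficients. After quadrature they are nonuniform Fourier transforms, for which fast algorithms are available [12]. As in [19], the solves with $\mathbf K$ and $\mathbf K^*$ are taken to be exact.

## 5. The Free-Space Solver

This section proves Theorem 4.1 and does not use the assumptions of Section 3. We call a matrix *fast* if, after a setup of $\widetilde O(\kappa^d)$ operations, some fixed matrix negligibly close to it and the adjoint of that matrix can be applied in $\widetilde O(\kappa^d)$ operations.

For $E\in\{\Omega_w,\Omega_c\}$, let $s$ be the signed distance to $\partial E$, negative inside, and put $E_t=\{s<t\}$. Fix $s_0>0$ so small that $s$ is smooth on $\{|s|\le s_0\}$ and the two sets $E_{s_0}$ lie in $B_{1/2}$ at a distance $r_0>0$ from each other.

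### 5.1. Reduction to the Shell

Let $\Gamma(x)=\vartheta(|x|)\Phi(x)$, where $\vartheta$ is a Gevrey cutoff supported in $[r_0/2,3/2]$ and equal to one on $[r_0,1]$. Let $G$ be convolution with $\Gamma$. Then $\|G\|\le C$ and $T_0=1_wG1_c$. If $f$ is supported in one of the sets $E_{s_0}$, then $Gf$ solves the homogeneous Helmholtz equation in the other. Moreover, $G$ commutes with translations and rotations.

**Lemma 5.1.** $\ |\widehat\Gamma(\xi)|\le C\exp\big(-c\,\big||\xi|-\kappa\big|^{1/2}\big)$.

*Proof.* The number $(\kappa^2+i\gamma\kappa)^{1/2}$ differs from $\kappa$ by at most $\gamma/2$. The functions $e^{-i\zeta}H_0^{(1)}(\zeta)$ and $e^{i\zeta}H_0^{(2)}(\zeta)$ are holomorphic and bounded for $\operatorname{Re}\zeta>0$, $|\zeta|\ge c$. The explicit formulas for $\Phi$ therefore give $\Gamma(x)=e^{i\kappa|x|}a(|x|)$, with $a$ Gevrey uniformly in $\kappa$. Thus
$$\widehat\Gamma(\xi)=\int_{S^{d-1}}\int a(r)r^{d-1}e^{ir(\kappa-\theta\cdot\xi)}\,dr\,d\theta.$$
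For $|\xi|\le\kappa$, the inner integral satisfies the bound. For $|\xi|>\kappa$, integrate in $\theta$ first. This produces $2\pi J_0(r|\xi|)$ or $4\pi\sin(r|\xi|)/(r|\xi|)$. Each has the form $\sum_\pm e^{\pm ir|\xi|}a_\pm(r)$, with $a_\pm$ uniformly analytic near the support of $a$. The $r$-integrals then satisfy the bound. □

Let $D$ be the diagonal matrix on $\ell^2(\Lambda)$ with entries $\widehat\Gamma(k)$ for $||k|-\kappa|\le W$ and zero otherwise. By Lemma 5.1, one FFT of samples of $\Gamma$ with $\lceil4(\kappa+W)\rceil$ points per side computes $D$ with negligible aliasing error. If $f$ is supported in $B_{1/2}$, then $Gf$ is supported in $B_2\subset Q$ and its Fourier coefficients are those of $f$ multiplied by $\widehat\Gamma(k)$. Hence
$$G1_{B_{1/2}}\approx FDF^*1_{B_{1/2}},\qquad G^*1_{B_{1/2}}\approx FD^*F^*1_{B_{1/2}}.\tag{5.1}$$

Define
$$A_w=F^*1_wF,\qquad A_c=F^*1_cF,\qquad H=DA_cD^*.$$
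The entries of $A_w$ and $A_c$ depend only on $k-k'$, so all three matrices are fast by the FFT. By (5.1), $T_0\approx YDF^*1_c$ and $T_0T_0^*\approx YHY^*$. Then (2.1) gives
$$\mathcal F_0\approx I-YZ_0Y^*,\qquad Z_0=(\beta+HA_w)^{-1}H=H^{1/2}(\beta+H^{1/2}A_wH^{1/2})^{-1}H^{1/2}.$$

It suffices to prove that
$$(\beta+HA_w)^{-1}\ \text{ is fast.}\tag{5.2}$$
Indeed, let $Z$ be the Hermitian part of the resulting approximation to $Z_0$. Then $\mathcal F\approx\mathcal F_0\ge c\beta$, which gives (4.1). The vector $v=\beta^{-1}D^*(I-A_wZ)Y^*w$ gives the control.

If $\kappa<\tau^{20}$, then $|\Lambda|=\widetilde O(1)$, and (5.2) follows by direct inversion. From now on we assume $\kappa\ge\tau^{20}$ and use the scales
$$\delta=\kappa^{-2/3}\tau^{-2},\qquad\sigma=\delta/\tau,\qquad b=\kappa^{2/3}\tau^6.\tag{5.3}$$
They satisfy $W\le\sqrt\kappa\le b\le\kappa\tau^{-2/3}$ and $\sigma b=\tau^3$.

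### 5.2. A Boundary Layer Estimate

The next result says that a solution gains little mass across a layer of width $\delta$. At high frequency this layer is many wavelengths thick.

**Proposition 5.2.** *Let $E\in\{\Omega_w,\Omega_c\}$, and let $\Delta u+(\kappa^2\pm i\gamma\kappa)u=0$ in $E_{s_0}$. Then*
$$\|u\|_{E_\delta}^2\le C\tau^2\|u\|_E^2+C\kappa^2e^{-\tau^2/2}\|u\|_{E_{s_0}}^2.$$

*Proof.* For real smooth $\psi$ and $P$, put $\mathcal D_\psi=-2\nabla\psi\cdot\nabla-\Delta\psi$. If $v$ or $\nabla\psi$ has compact support, integration by parts gives
$$2\operatorname{Re}\langle(\Delta+P)v,\mathcal D_\psi v\rangle=\int4\psi''(\nabla v,\nabla\bar v)+(2\nabla\psi\cdot\nabla P-\Delta^2\psi)|v|^2,\tag{5.4}$$
where $\psi''$ is the Hessian. When $\psi$ depends only on $s$, we have $\psi''=\psi_{ss}\nabla s\otimes\nabla s+\psi_s\,s''$ and $s''\nabla s=0$. Write $\partial_s=\nabla s\cdot\nabla$.

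*Step 1: the normal derivative.* Let $\Sigma=\{-2\delta<s<-\delta\}$. Choose $\psi_s=a(s)$, with $a$ supported in $[-s_0,-\delta/2]$ and
$$|a^{(j)}|\le C\delta^{-j}\ \ (0\le j\le3),\qquad a'\ge-C,\qquad a'\ge c/\delta\ \text{ on }[-2\delta,-\delta].$$
Such a function falls from $0$ to $-1$ over a fixed distance and returns to $0$ over a distance comparable to $\delta$. Apply (5.4) with $v=u$ and $P=\kappa^2$. Since $|(\Delta+\kappa^2)u|=\gamma\kappa|u|$, we get
$$\delta^{-1}\|\partial_su\|_\Sigma^2\le C\|\nabla u\|_{E_{-\delta/2}}^2+C(\kappa^2+\delta^{-3})\|u\|_E^2.$$
By (2.3) and $\kappa^2\le\delta^{-3}$,
$$\|\partial_su\|_\Sigma^2\le C\delta^{-2}\|u\|_E^2.\tag{5.5}$$

*Step 2: a Carleman estimate.* Put $\ell=\kappa^{-2/3}$ and $\nu=\tau^2$, so that $\kappa^2=\ell^{-3}$ and $\delta=\ell/\nu$. Now take
$$\psi=\nu\Big(-\frac s\ell+\frac{s^2}{4\ell^2}\Big),\qquad S=\Delta+\kappa^2+|\nabla\psi|^2.$$
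Then $e^\psi(\Delta+\kappa^2)e^{-\psi}=S+\mathcal D_\psi$. On $\{|s|\le\ell\}$ we have $\nu/(2\ell)\le|\psi_s|\le3\nu/(2\ell)$ and $\psi_{ss}=\nu/(2\ell^2)$. For $v$ supported there, (5.4) gives
$$\|(S+\mathcal D_\psi)v\|^2\ge\|Sv\|^2+\Big(\frac{\nu^3}{2\ell^4}-\frac{C\nu}{\ell^2}\Big)\|v\|^2-\frac{C\nu}{\ell}\|\nabla v\|^2.$$
Also $\|\nabla v\|^2\le\|Sv\|\|v\|+(\ell^{-3}+C\nu^2\ell^{-2})\|v\|^2$, so
$$\frac{C\nu}\ell\|\nabla v\|^2\le\|Sv\|^2+C'\Big(\frac{\nu^2}{\ell^2}+\frac\nu{\ell^4}+\frac{\nu^3}{\ell^3}\Big)\|v\|^2.$$
Since $\nu$ is large and $\ell$ is small, we conclude that
$$\nu^3\ell^{-4}\|v\|^2\le C\|(S+\mathcal D_\psi)v\|^2.\tag{5.6}$$

*Step 3: cutting off.* Let $\zeta(s)$ be a cutoff supported in $[-2\delta,\ell]$ and equal to one on $[-\delta,\ell/2]$, varying on the scales $\delta$ and $\ell$ at the two ends. For $v=e^\psi\zeta u$,
$$(S+\mathcal D_\psi)v=\mp i\gamma\kappa v+e^\psi\big(2\zeta'\partial_su+(\Delta\zeta)u\big).$$
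The first term is absorbed in (5.6), because $\kappa^2=\ell^{-3}$. On $\{|s|\le2\delta\}$ we have $|\psi|\le3$. By (5.5), the squared norm of the second term over $\Sigma$ is thus at most $C\delta^{-4}\|u\|_E^2=C\nu^4\ell^{-4}\|u\|_E^2$. On $\{\ell/2\le s\le\ell\}$ we have $\psi\le-\nu/4$, and (2.3) bounds the squared norm there by $C\kappa^2\ell^{-4}e^{-\nu/2}\|u\|_{E_{s_0}}^2$. Finally, $|u|\le e^3|v|$ on $\{0\le s\le\delta\}$, and the claim follows from (5.6). □

### 5.3. Blurring the Regions

For $E\in\{\Omega_w,\Omega_c\}$ define
$$\mu(x)=3(\pi\sigma^2)^{-d/2}\int_Ee^{-|x-y|^2/\sigma^2}dy,$$
and call the two resulting functions $\mu_w$ and $\mu_c$. We have $0<\mu\le3$. Since $\partial E$ is smooth and $\sigma$ is small, $\mu\ge1$ on $E$. Outside $E_\delta$, $\mu$ is negligible. Set
$$\widetilde A_w=F^*\mu_w^2F\ge A_w,\qquad\widetilde A_c=F^*\mu_c^2F,\qquad\widetilde H=D\widetilde A_cD^*\ge H.$$

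**Lemma 5.3.** *After a setup of $\widetilde O(\kappa^d)$ operations, $\widetilde A_w$ and $\widetilde A_c$ can be applied with negligible error in $\widetilde O(\kappa^{d-2/3})$ operations.*

*Proof.* We have $\widehat\mu(\xi)=3\widehat{1_E}(\xi)e^{-\sigma^2|\xi|^2/4}$, and $\sigma b=\tau^3$. So $\mu$ is negligibly close on $Q$ to a known trigonometric polynomial of degree at most $b/2$. Squaring it by the FFT gives the entries of $\widetilde A=F^*\mu^2F$. They depend only on $k-k'$ and are negligible for $|k-k'|_\infty>b$.

Partition $\Lambda$ by $O((\kappa/b)^{d-1})$ cubes of side $b$. Fix one, and let $\Lambda'$ be the part of $\Lambda$ in the concentric cube of side $3b$. Since $W\le b^2/\kappa$, the set $\Lambda'$ lies within $Cb^2/\kappa$ of a tangent plane to the sphere $|\xi|=\kappa$. Thus $\Lambda'-\Lambda'$ lies in a slab of diameter $Cb$ and thickness $Cb^2/\kappa$.

Consider the coordinate in which the normal to this slab is largest. Reduce it modulo an integer of size $C'b^2/\kappa$, and reduce the other coordinates modulo an integer of size $C'b$. For large $C'$, this homomorphism is injective on the lattice points of the slab. Hence the block of $\widetilde A$ on $\Lambda'$ is a submatrix of a multidimensional circulant of order $O(b^{d+1}/\kappa)$.

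Apply this block by the FFT to the part of the vector in the given cube, and sum over the cubes. The cost is $\widetilde O(\kappa^{d-2}b^2)=\widetilde O(\kappa^{d-2/3})$. □

**Proposition 5.4.** *If $(\beta+\widetilde H\widetilde A_w)^{-1}$ is fast, then so is $(\beta+HA_w)^{-1}$.*

*Proof.* We first show that, with $q=C\tau^2\ge2$,
$$H^{1/2}\widetilde A_wH^{1/2}\le qH^{1/2}A_wH^{1/2}+\beta,\qquad\widetilde A_w^{1/2}\widetilde H\widetilde A_w^{1/2}\le q\widetilde A_w^{1/2}H\widetilde A_w^{1/2}+\beta.\tag{5.7}$$
Let $X=DF^*1_c$, so that $XX^*=H$. Apply Proposition 5.2 on $\Omega_w$ to $u=G1_cf$. Together with (5.1), it gives $X^*\widetilde A_wX\le qX^*A_wX+\beta$, where the last term absorbs all negligible errors. By polar decomposition, $H^{1/2}=XV_0$ for a contraction $V_0$. This proves the first inequality. For the second, take $X=F^*\mu_w$ and apply Proposition 5.2 on $\Omega_c$ to $u=G^*(1_{(\Omega_w)_\delta}\mu_wf)$.

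Now let $P$ and $A\le\widetilde A$ be fast positive semidefinite matrices of norm $O(1)$, with $P^{1/2}\widetilde AP^{1/2}\le qP^{1/2}AP^{1/2}+\beta$. Suppose that $(\beta+P\widetilde A)^{-1}$ is fast. We claim that $(\beta+PA)^{-1}$ is fast. Put
$$N=\beta+P^{1/2}\widetilde AP^{1/2},\qquad\Theta=(\beta+P\widetilde A)^{-1}P(\widetilde A-A)=P^{1/2}N^{-1}P^{1/2}(\widetilde A-A).$$
Since $N\le q(\beta+P^{1/2}AP^{1/2})$,
$$0\le N^{-1/2}P^{1/2}(\widetilde A-A)P^{1/2}N^{-1/2}\le1-1/q.$$
It follows that $\|\Theta^m\|\le C\beta^{-1}(1-1/q)^m$ and
$$(\beta+PA)^{-1}=\sum_{m\ge0}\Theta^m(\beta+P\widetilde A)^{-1}.$$
By (2.1), the last factor has norm $O(\beta^{-2})$. Truncating after $\lceil q\tau^2\rceil$ terms therefore leaves a negligible error. A perturbation of $\Theta$ of norm $e$ changes $\Theta^m$ by at most $C\beta^{-1}((1+Ce/\beta)^m-1)$. For these $m$, that is negligible when $e$ is. The claim follows.

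Apply the claim with $(P,A,\widetilde A)=(\widetilde A_w,H,\widetilde H)$, using the adjoint of the given fast inverse. It shows that $(\beta+\widetilde A_wH)^{-1}$ is fast, and hence so is its adjoint $(\beta+H\widetilde A_w)^{-1}$. A second application, with $(H,A_w,\widetilde A_w)$, completes the proof. □

### 5.4. Localization in the Space of Rays

A straight ray is determined by its momentum and angular momentum. The corresponding self-adjoint operators on $L^2(\mathbb R^d)$ are
$$-i\partial_l,\qquad-i(x_l\partial_m-x_m\partial_l)\quad(l<m).$$
We call them the *generators*. For each generator $X$ we have $e^{itX}f=f\circ g_t$, where $g_t$ is a translation or a rotation. Put
$$\widetilde T=\mu_wG\mu_c,\qquad\mathcal R=(\beta+\widetilde T\widetilde T^*)^{-1}.$$

**Proposition 5.5.** *Let $\mathcal B$ be a product of a fixed number of the operators $G,G^*,\mu_w,\mu_c,\mathcal R$. For every generator $X$ and every real $a$, the operators*
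$$1_{\{X\ge a+b\}}\,\mathcal B\,1_{\{X\le a\}}\qquad\text{and}\qquad1_{\{X\le a\}}\,\mathcal B\,1_{\{X\ge a+b\}}$$
*have negligible norm, uniformly in $a$.*

*Proof.* Let $\rho=c\sigma/\tau$ with $c$ small. We show that $\mathcal B(t)=e^{itX}\mathcal Be^{-itX}$ extends holomorphically to $|t|<2\rho$, with norm at most $C\beta^{-C}$. It suffices to treat each factor. The operators $G$ and $G^*$ are unchanged by the conjugation.

For real $t$,
$$\mu(g_tx)=3(\pi\sigma^2)^{-d/2}\int_E\exp\big(-(x-g_{-t}y)^2/\sigma^2\big)\,dy,$$
where $\xi^2=\xi\cdot\xi$. The right side is an entire function of $t$ with values in $L^\infty(\mathbb R^d)$. For $y\in E$ and $|t|<2\rho$ we have $|g_{-t}y-y|\le C\rho$. Where $|x-y|\le\sigma\tau$, the exponent therefore differs from its value at $t=0$ by at most $1/20$, if $c$ is small. Elsewhere the integrand is bounded by $e^{-|x-y|^2/(2\sigma^2)}$, and its contribution is negligible. Hence
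$$\mu\circ g_t\approx m\,\mu\quad\text{for a function }m\text{ with }|m-1|\le1/10.$$

With the corresponding functions $m_w,m_c$, the continuation of $\beta+\widetilde T\widetilde T^*$ is negligibly close to
$$m_w\big[\beta m_w^{-2}+\widetilde Tm_c^2\widetilde T^*\big]m_w.$$
Both $m_w^{-2}$ and $m_c^2$ have real part at least $1/2$, so the bracket has real part at least $\beta/2$. The continuation is therefore invertible, with inverse of norm $O(1/\beta)$. This gives the extension of $\mathcal R(t)$.

If $f,f'$ have bounded spectral support with respect to $X$, analytic continuation from real $t$ gives
$$\langle\mathcal Bf,f'\rangle=\langle\mathcal B(t)e^{itX}f,\,e^{i\bar tX}f'\rangle.$$
Taking $t=\mp i\rho$ bounds the two norms by $C\beta^{-C}e^{-\rho b}$. This is negligible, since $\rho b=c\tau^2$. □

**Remark 5.6 (Dependence on $\beta$).** A perturbation argument in norm would restrict $|t|$ to a power of $\beta$. The proof avoids this because a complex rigid motion changes the weights by a small *relative* amount and does not change $G$. As a result, $\beta$ enters $b$ only through its logarithm.

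### 5.5. Wave Packets

Choose a real Gevrey function $\chi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\chi(\xi-j)^2=1$. Choose a Gevrey cutoff $0\le\chi_0\le1$ supported in $(-2,2)$ and equal to one on $[-1,1]$. Put
$$\omega_j(\xi)=\chi_0\Big(\frac{|\xi|-\kappa}W\Big)\,\chi\Big(\frac\xi{\sqrt\kappa}-j\Big),\qquad\xi_j=\sqrt\kappa\,j.$$
We keep the $O(\kappa^{(d-1)/2})$ indices $j$ for which $\omega_j\not\equiv0$.

For each $j$, let $l_*$ be a coordinate in which $\xi_j$ is largest in modulus. Set $n_{l_*}=\lceil CW\rceil$ and $n_l=\lceil2\sqrt\kappa\rceil$ for $l\ne l_*$. For large $C$, distinct lattice points in the support of $\omega_j$ are distinct modulo $(n_1,\dots,n_d)$. Indeed, congruent points agree in the coordinates $l\ne l_*$, and $\partial_{l_*}|\xi|$ is bounded away from zero on the cube supporting $\omega_j$.

Let $y$ range over the $n=\prod_ln_l$ points of $\prod_l(2\pi/n_l)\mathbb Z$ in $[-\pi,\pi)^d$. For $a=(j,y)$ and $k\in\Lambda$, define
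$$\Psi_{k,a}=n^{-1/2}\omega_j(k)e^{-ik\cdot y},\qquad\varphi_a(x)=n^{-1/2}(2\pi)^{-d/2}\int\omega_j(\xi)e^{i\xi\cdot(x-y)}d\xi.$$
Summing over $y$ shows that $\Psi\Psi^*$ is diagonal, with entries $\chi_0((|k|-\kappa)/W)^2$. In particular,
$$\|\Psi\|\le1,\qquad\Psi\Psi^*D=D.\tag{5.8}$$
There are $\widetilde O(\kappa^{d-1})$ packets, and one FFT for each $j$ applies $\Psi$ or $\Psi^*$ at total cost $\widetilde O(\kappa^{d-1})$.

Each packet is labeled by its ray,
$$p_a=(\xi_j,\ y\wedge\xi_j),\qquad(y\wedge\xi)_{lm}=y_l\xi_m-y_m\xi_l.$$
Distances between labels are measured in the maximum norm. We partition label space into cubes of side $b$, called *cells*.

**Lemma 5.7.** *The packets have the following properties.*

1. *On $B_2$, the function $F\Psi e_a$ is negligibly close to $\varphi_a$.*
2. *For $\mathcal B$ as in Proposition 5.5, $\langle\mathcal B\varphi_{a'},\varphi_a\rangle$ is negligible when $|p_a-p_{a'}|\ge3b$.*
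3. *There are $O(\kappa^{2(d-1)/3})$ nonempty cells, and each contains the labels of $\widetilde O(\kappa^{(d-1)/3})$ packets.*

*Proof.* (1) By Poisson summation, $F\Psi e_a=\sum_{m\in\mathbb Z^d}\varphi_a(\cdot+2\pi m)$ on $Q$. The function $\omega_j$ is uniformly Gevrey in the variable $\xi/W$, so
$$|\varphi_a(x)|\le\kappa^C\exp\big(-c(W|x-y|)^{1/2}\big).$$
For $x\in B_2$ and $m\ne0$ we have $|x+2\pi m-y|\ge|m|_\infty$. The sum of these terms is therefore negligible.

(2) Let $X$ be a generator and $p$ the corresponding component of $p_a$. By Proposition 5.5, it suffices to show that $1_{\{|X-p|>b\}}\varphi_a$ is negligible. For translations it vanishes.

For a rotation $g_t=e^{tJ}$ we have $p=(Jy)\cdot\xi_j$. Up to a bounded constant, the Fourier transform of $e^{it(X-p)}\varphi_a$ is
$$\chi_0\Big(\frac{|\xi|-\kappa}W\Big)\,\chi\Big(\frac{g_t\xi}{\sqrt\kappa}-j\Big)\,e^{-i(g_t\xi)\cdot y-ipt}.$$
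Let $\xi\in\operatorname{supp}\omega_j$. The phase has first $t$-derivative $(\xi-\xi_j)\cdot Jy=O(\sqrt\kappa)$ at $t=0$, and second derivative $O(\kappa)$. Both the phase and the argument of $\chi$ thus vary by $O(1)$ on the complex disc $|t|\le\kappa^{-1/2}$. So the displayed function is uniformly Gevrey in $\sqrt\kappa\,t$ near zero. Its derivatives at $t=0$ vanish for all other $\xi$. It follows that
$$\|(X-p)^m\varphi_a\|\le\kappa^C(Cm^2\sqrt\kappa)^m.$$
With $m=\lceil\tau^2\rceil$, the spectral tail is at most $\kappa^C(C\tau^4\sqrt\kappa/b)^m$, which is negligible.

(3) The points $\xi_j$ lie within $C\sqrt\kappa$ of the sphere $|\xi|=\kappa$, so they occupy $O((\kappa/b)^{d-1})$ cubes of side $b$. Fix one such cube and a point $\xi_*$ in it. Then $y\wedge\xi_j$ is within $Cb$ of $y\wedge\xi_*$, which ranges over a set of diameter $O(\kappa)$ in a subspace of dimension $d-1$. This gives $O((\kappa/b)^{2(d-1)})$ nonempty cells.

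A single cell involves $O((b/\sqrt\kappa)^{d-1})$ indices $j$. Suppose $(j,y)$ and $(j,y')$ belong to that cell and $y_{l_*}=y'_{l_*}$. Then $|(y-y')\wedge\xi_j|\le Cb$ forces $|y-y'|\le Cb/\kappa$. Each $j$ therefore contributes $O(W(b/\sqrt\kappa)^{d-1})$ packets. The total is $O(W(b^2/\kappa)^{d-1})=\widetilde O(\kappa^{(d-1)/3})$. □

### 5.6. The Sparse Inverse

In the packet frame, the blurred problem has the matrix
$$\Xi=\beta+\Psi^*\widetilde H\widetilde A_w\Psi.$$

**Proposition 5.8.** *The matrix $\Xi$ is invertible, with $\|\Xi^{-1}\|\le C\beta^{-2}$. The $(a,a')$ entries of both $\Xi$ and $\Xi^{-1}$ are negligible when $|p_a-p_{a'}|\ge3b$.*

*Proof.* Write $\Xi=\beta+X_1X_2$, with $X_1=\Psi^*\widetilde HF^*\mu_w$ and $X_2=\mu_wF\Psi$. By (5.8), $X_2X_1=\mu_wF\widetilde HF^*\mu_w\ge0$. Invertibility and the norm bound follow from (2.1).

The weights are negligible outside $B_{1/2}$. Hence (5.1) gives $X_2X_1\approx\widetilde T\widetilde T^*$ and $X_1\approx(F\Psi)^*G\mu_c^2G^*\mu_w$. Therefore
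$$\Xi\approx\beta+(F\Psi)^*\mathcal B_1(F\Psi),\qquad\Xi^{-1}\approx\beta^{-1}\big(I-(F\Psi)^*\mathcal B_2(F\Psi)\big),$$
where
$$\mathcal B_1=G\mu_c^2G^*\mu_w^2,\qquad\mathcal B_2=G\mu_c^2G^*\mu_w\mathcal R\mu_w.$$
Both operators satisfy $\mathcal B_i\approx1_{B_2}\mathcal B_i1_{B_2}$. By Lemma 5.7(1), the entries of $(F\Psi)^*\mathcal B_i(F\Psi)$ are thus negligibly close to $\langle\mathcal B_i\varphi_{a'},\varphi_a\rangle$. Lemma 5.7(2) finishes the proof. □

*Proof of Theorem 4.1.* By (5.8) and (2.1),
$$(\beta+\widetilde H\widetilde A_w)^{-1}=\beta^{-1}\big(I-\Psi\,\Xi^{-1}\Psi^*\widetilde H\widetilde A_w\big).\tag{5.9}$$
We construct a sparse matrix negligibly close to $\Xi^{-1}$.

*Assembly.* Color the cells periodically with $O(1)$ colors, so that cells of equal color are more than $6b$ apart. Number the packets within each cell. Group together the packets with the same color and number. This gives $\widetilde O(\kappa^{(d-1)/3})$ groups.

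Apply $\Xi$ to the indicator vector of each group, using Lemma 5.3. In a given row, at most one column of the group has label distance less than $3b$. Proposition 5.8 shows that this entry is recovered with negligible error. We obtain a matrix $\widehat\Xi\approx\Xi$ whose entries vanish at label distance $3b$ or more. The cost is
$$\widetilde O\big(\kappa^{(d-1)/3}\kappa^{d-2/3}\big)=\widetilde O\big(\kappa^{4d/3-1}\big),$$
and $4d/3-1\le d$ for $d\le3$.

*Inversion.* For each cell, let $I$ be the set of packets whose labels are within $3b$ of it. For each packet $a$ in the cell, let $x_a$ minimize $\|\widehat\Xi x-e_a\|$ among vectors supported in $I$. The restriction of $\Xi^{-1}e_a$ to $I$ is a competitor, and by Proposition 5.8 its residual is negligible. The matrix $N$ with columns $x_a$ therefore satisfies $\Xi N\approx\mathrm{Id}$. Since $\|\Xi^{-1}\|\le C\beta^{-2}$, it follows that $N\approx\Xi^{-1}$.

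The least-squares problems in one cell share a matrix with $\widetilde O(\kappa^{(d-1)/3})$ columns and nonzero rows. It has full column rank because $\widehat\Xi$ is invertible. Forming and solving the normal equations takes a fixed number of matrix products and one positive definite inversion. By block recursion [29], inversion has the same exponent as multiplication. With exponent $5/2$, the cost over all cells is
$$\widetilde O\big(\kappa^{2(d-1)/3}\kappa^{5(d-1)/6}\big)=\widetilde O\big(\kappa^{3(d-1)/2}\big),$$
and $3(d-1)/2\le d$ for $d\le3$. With Gaussian elimination the cost is $\widetilde O(\kappa^{5(d-1)/3})$, which is $\widetilde O(\kappa^{5/3})$ for $d=2$ and $\widetilde O(\kappa^{10/3})$ for $d=3$.

*Application.* The matrix $N$ has $\widetilde O(\kappa^{4(d-1)/3})$ nonzero entries, so (5.9) shows that $(\beta+\widetilde H\widetilde A_w)^{-1}$ is fast. Proposition 5.4 gives (5.2), and the theorem follows. □

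## 6. Conclusions

For an enclosed observation region, the dependence of (1.2) on $\beta$ can be removed by filtering the observation matrix in the Schur complement block. Under Assumptions 3.1, 3.2 and 3.4, a fixed residual reduction then takes a bounded number of Helmholtz solves, for all $\kappa\ge1$ and $\beta\in(0,1]$. The filter has nearly linear cost because the free-space control problem, once its regions are blurred, couples only rays at a distance of about $\kappa^{-1/3}$.

These are asymptotic results. The logarithmic powers are large and have not been optimized, and no numerical experiments are reported. Regions with corners, variable media inside the enclosure, and meshes too coarse for Assumption 3.4 are not covered.
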